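\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\e}{{\bf e}}
\newcommand{\res}{{\bf r}}
\newcommand{\w}{{\bf w}}
\newcommand{\ZT}{(Z^{\rm T})}

\begin{document}
\begin{center}
{\Large\bf A Short Proof of the Gohberg-Semencul Stability Bounds\\ for Inexact Shift-and-Invert Arnoldi}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We return to the error analysis of the inexact shift-and-invert Arnoldi method in
[G. Wu, T. Feng, and Y. Wei, Numer. Linear Algebra Appl., 22: 777--792, 2015].
The method rebuilds the inverse of a nonsingular Toeplitz matrix from approximations to its first and last columns by the Gohberg-Semencul formula (GSF). This requires the leading entry of the inverse, and its approximation, to be nonzero. Under that assumption, and neglecting rounding errors, we do three things.
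First, we prove the stability theorem of that paper in a few lines, by expanding the GSF in matrices with a single nonzero diagonal. The proof covers all $p$-norms at once and gives half of the original bound, which is the best constant.
Second, when the projected matrix is invertible, we derive their bound on the residual gap of the matrix exponential from one identity, with no higher order terms discarded and no factor $\sqrt m$ for $m$ Arnoldi steps.
Third, the same expansion gives a computable bound in terms of the residuals of the two Toeplitz systems.\\
{\bf Keywords:} Toeplitz matrix, Matrix exponential, Shift-and-invert Arnoldi, Gohberg-Semencul formula (GSF), GSF condition number.
\end{abstract}

\section{Introduction}

Many problems in signal processing, integral equations and option pricing lead to Toeplitz matrices \cite{CN,LP}. One recurring task is to approximate
\begin{equation}\label{exp}
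{\bf z}(t)=\exp(-tA){\bf v}
\end{equation}
for a large real $n\times n$ Toeplitz matrix $A$ and a vector ${\bf v}\neq{\bf 0}$.

Shift-and-invert Krylov methods \cite{MN,EH} reduce (\ref{exp}) to repeated products with the inverse of $T=I+\gamma A$. Lee, Pang and Sun \cite{LP} carry out these products by the Gohberg-Semencul formula (GSF) \cite{GS}, which needs only the first and last columns of $T^{-1}$. Since these columns come from an iterative solver, one wants to know how their errors affect the result.

Gutknecht and Hochbruck \cite{GH} gave 2-norm bounds for the GSF that contain $n$ explicitly; see \cite{Heinig,Wen} for further stability results. Wu, Feng and Wei \cite[Theorems 3.1 and 3.2]{WFW} proved absolute error bounds without this factor, and used them to control the residual of (\ref{exp}) \cite[Theorem 3.3]{WFW}. Their proof treats the two matrix products in the GSF separately and perturbs one triangular factor at a time. For the 2-norm it also needs an $\infty$-norm estimate, whose proof is deferred to \cite{FWX}. Later, the note \cite{Note} obtained a bound half as large for the circulant and skew-circulant representation of $T^{-1}$. We rely on its abstract for this description, and we claim no priority for the smaller constant.

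In this paper we give a shorter proof of these theorems of \cite{WFW}. The GSF is a linear combination of fixed matrices of norm at most one, and its coefficients are products of three scalars. It is therefore enough to estimate the error in a product of scalars. The ingredients are classical. The GSF is a Bezoutian, hence bilinear in its two vectors up to a scalar factor \cite{HR}, and triangular Toeplitz matrices are polynomials in a shift. Pan and Qian \cite[Theorem 5.1]{PQ} used the 1-norms of the same two vectors to bound $T^{-1}$ itself.

Section 2 recalls the method. Section 3 contains the proofs, Section 4 gives two examples on their sharpness, and Section 5 concludes. Rounding errors are neglected throughout, as in the theorems of \cite{WFW}.

\section{The Gohberg-Semencul formula and the inexact shift-and-invert Arnoldi method}

Let $T$ be a nonsingular $n\times n$ Toeplitz matrix, and let
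$\x=[\xi_0,\ldots,\xi_{n-1}]^{\rm T}$ and $\y=[\eta_0,\ldots,\eta_{n-1}]^{\rm T}$ solve
\[
T\x=\e_1,\qquad T\y=\e_n .
\]
Let $Z$ have ones on the first subdiagonal and zeros elsewhere, so that $Z^n=0$. If $\xi_0\neq0$, the GSF \cite{GS} states that
\begin{equation}\label{gsf}
T^{-1}=\frac1{\xi_0}\bigg[\Big(\sum_a\xi_aZ^a\Big)\Big(\sum_b\eta_b\ZT^{n-1-b}\Big)
-\Big(\sum_b\eta_bZ^{b+1}\Big)\Big(\sum_a\xi_a\ZT^{n-a}\Big)\bigg].
\end{equation}
Here and below, $a$ and $b$ run over $0,\ldots,n-1$. The four sums are the triangular Toeplitz matrices $L_x,R_y,L_y^0,R_x^0$ of \cite{WFW}. Given approximations $\wt\x=[\wt\xi_a]$ and $\wt\y=[\wt\eta_b]$ with $\wt\xi_0\neq0$, we write $\wt T^{-1}$ for the right-hand side of (\ref{gsf}) evaluated at $\wt\x,\wt\y$. This matrix need not be invertible.

For (\ref{exp}), take $T=I+\gamma A$ with $\gamma\neq0$. The inexact method of \cite{WFW} applies $m$ Arnoldi steps to $\wt T^{-1}$ and ${\bf v}$. This gives $V_m$ with orthonormal columns and a Hessenberg matrix $\wt H_m$ such that
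\begin{equation}\label{arnoldi}
\wt T^{-1}V_m=V_m\wt H_m+\wt h_{m+1,m}{\bf v}_{m+1}\e_m^{\rm T}.
\end{equation}
If $\wt H_m$ is invertible, ${\bf z}(t)$ is approximated by $V_m{\bf u}_m(t)$, where
\[
{\bf u}_m(t)=\exp\big(-(t/\gamma)(\wt H_m^{-1}-I)\big)\,\|{\bf v}\|_2\,\e_1 .
\]
Put $\w=\wt H_m^{-1}{\bf u}_m(t)$. The real residual \cite{BGH} and the computed residual \cite{WFW} are
\[
\res^{real}=-AV_m{\bf u}_m(t)-V_m{\bf u}_m'(t),\qquad
\res^{comp}=\frac{\wt h_{m+1,m}}{\gamma}\,(\e_m^{\rm T}\w)\,T{\bf v}_{m+1}.
\]

\section{Error analysis of the inexact method}

We first bound the error in the GSF, and then pass to the residual of the exponential. The last subsection is a supplement and is not used in the first two.

\subsection{Stability of the Gohberg-Semencul formula and the GSF condition number}

In this subsection the entries may be real or complex, and $\|\cdot\|_p$ denotes the vector $p$-norm and the matrix norm it induces.

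\begin{theorem}\label{main}
Let $T$ be a nonsingular Toeplitz matrix, and suppose that $\xi_0\neq0$, $\wt\xi_0\neq0$ and
\[
\|\wt\x-\x\|_1\le\eps\|\x\|_1,\qquad \|\wt\y-\y\|_1\le\eps\|\y\|_1 .
\]
Put $\wt\eps=|1/\wt\xi_0-1/\xi_0|\big/|1/\xi_0|$ and $\delta=(1+\wt\eps)(1+\eps)^2-1$. Then, for $1\le p\le\infty$,
\begin{equation}\label{abs}
\big\|T^{-1}-\wt T^{-1}\big\|_p\le\frac{\delta}{|\xi_0|}\,\|\x\|_1\|\y\|_1
\end{equation}
and
\begin{equation}\label{rel}
\frac{\big\|T^{-1}-\wt T^{-1}\big\|_p}{\|T^{-1}\|_p}\le
n^{1-1/p}\,\frac{\delta}{|\xi_0|}\,\min\{\|\x\|_1,\|\y\|_1\}.
\end{equation}
\end{theorem}

\begin{proof}
Put $s=1/\xi_0$ and $\wt s=1/\wt\xi_0$. Multiplying out (\ref{gsf}) gives
\begin{equation}\label{expand}
T^{-1}=\sum_{a,b}s\,\xi_a\eta_b\,P_{ab},\qquad
P_{ab}=Z^a\ZT^{n-1-b}-Z^{b+1}\ZT^{n-a},
\end{equation}
and likewise $\wt T^{-1}=\sum_{a,b}\wt s\,\wt\xi_a\wt\eta_b\,P_{ab}$. Both terms of $P_{ab}$ are zero-one matrices supported on the diagonal $i-j=a+b+1-n$. So $P_{ab}$ has entries $0,\pm1$ on this one diagonal, and $\|P_{ab}\|_p\le1$. Hence
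\begin{align*}
\big\|T^{-1}-\wt T^{-1}\big\|_p
&\le\sum_{a,b}\big|\wt s\,\wt\xi_a\wt\eta_b-s\,\xi_a\eta_b\big|\\
&\le\big(|s|+|\wt s-s|\big)\big(\|\x\|_1+\|\wt\x-\x\|_1\big)\big(\|\y\|_1+\|\wt\y-\y\|_1\big)-|s|\,\|\x\|_1\|\y\|_1\\
&\le\delta\,|s|\,\|\x\|_1\|\y\|_1 .
\end{align*}
For the second inequality, write each of $\wt s,\wt\xi_a,\wt\eta_b$ as its exact value plus its error, multiply out, and take moduli term by term. This proves (\ref{abs}). As $\x$ and $\y$ are columns of $T^{-1}$, H\"older's inequality gives $\max\{\|\x\|_1,\|\y\|_1\}\le n^{1-1/p}\|T^{-1}\|_p$, and (\ref{rel}) follows.
\end{proof}

\begin{rem}
We have
\[
\delta=\eps+\big(\eps+(1+\eps)\wt\eps\big)(1+\eps),
\]
which is the bracketed expression in the bounds of \cite{WFW}. Theorems 3.1 and 3.2 there are thus the cases $p=1$ and $p=2$ of Theorem \ref{main}, under the same hypotheses, with $2\delta$ in place of $\delta$. To recover just their constant, one need not even look at the diagonals: $\|Z\|_p,\|Z^{\rm T}\|_p\le1$ already gives $\|P_{ab}\|_p\le2$.
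\end{rem}

\begin{rem}
The estimate uses nothing about $P_{ab}$ except its norm, so it also applies to circulant and skew-circulant representations. Suppose that $T^{-1}=(C_1S_1+C_2S_2)/(2\xi_0)$, with $C_k$ circulant and $S_k$ skew-circulant. Suppose also that in each product the first columns of the two factors are fixed signed rearrangements of $\x$ and $\y$, one of each. Then the coefficient of $s\xi_a\eta_b$ is the mean of two signed permutation matrices. It has norm at most one, and the proof goes through unchanged.
\end{rem}

The GSF condition number of \cite{WFW} is
\[
\kappa_1^{GSF}(T)=\|T\|_1\|\x\|_1\|\y\|_1/|\xi_0| .
\]
The next statement contains \cite[Corollary 3.1]{WFW}. It also shows that this number is never below $\kappa_1(T)=\|T\|_1\|T^{-1}\|_1$.

\begin{Cor}
Under the hypotheses of Theorem \ref{main},
\[
\frac{\big\|T^{-1}-\wt T^{-1}\big\|_1}{\|T^{-1}\|_1}\le\delta\,\kappa_1^{GSF}(T)
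\qquad\mbox{and}\qquad \kappa_1(T)\le\kappa_1^{GSF}(T).
\]
\end{Cor}

\begin{proof}
The first inequality follows from (\ref{abs}), since $\|T\|_1\|T^{-1}\|_1\ge1$. The second holds because (\ref{expand}) gives $\|T^{-1}\|_1\le\|\x\|_1\|\y\|_1/|\xi_0|$.
\end{proof}

\subsection{From the error of the Toeplitz systems to the residual of the exponential}

We now compare the two residuals of Section 2. Let $tol_{\bf exp}>0$ be the tolerance for (\ref{exp}).

\begin{theorem}\label{gap}
Let $T=I+\gamma A$, $\gamma\neq0$, satisfy the hypotheses of Theorem \ref{main}, and let $\wt H_m$ be invertible. Then
\begin{equation}\label{gapbound}
\|\res^{real}-\res^{comp}\|_2\le
\frac{\delta\,\|T\|_2\|\x\|_1\|\y\|_1}{|\gamma\xi_0|}\,\|\w\|_2 .
\end{equation}
In particular, if $\wt\eps\le\eps\le3/4$ and
\begin{equation}\label{crit}
\eps\le\frac{|\gamma\xi_0|\cdot tol_{\bf exp}}
{6\,\|T\|_2\|\x\|_1\|\y\|_1\,\|\wt H_m^{-1}\|_2\|{\bf u}_m(t)\|_2},
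\end{equation}
then $\|\res^{real}-\res^{comp}\|_2\le tol_{\bf exp}$.
\end{theorem}

\begin{proof}
Write ${\bf u}={\bf u}_m(t)$. From $\gamma{\bf u}'={\bf u}-\w$ we get
$\gamma\res^{real}=V_m\w-TV_m{\bf u}$. Multiplying (\ref{arnoldi}) by $T$ on the left and by $\w$ on the right gives
$\gamma\res^{comp}=T\wt T^{-1}V_m\w-TV_m{\bf u}$. Therefore
\begin{equation}\label{identity}
\gamma\,(\res^{real}-\res^{comp})=(I-T\wt T^{-1})V_m\w=T(T^{-1}-\wt T^{-1})V_m\w .
\end{equation}
Since $\|V_m\w\|_2=\|\w\|_2$, (\ref{abs}) yields (\ref{gapbound}). For the last claim, use
$\delta\le\eps(3+3\eps+\eps^2)\le6\eps$ and $\|\w\|_2\le\|\wt H_m^{-1}\|_2\|{\bf u}\|_2$.
\end{proof}

\begin{rem}
Theorem 3.3 of \cite{WFW} assumes $\wt\eps\le\eps\ll1$ and has $6\sqrt m$ in place of $6$ in {\rm(\ref{crit})}. Its conclusion holds up to terms of order $\eps^2$. It is therefore contained in Theorem \ref{gap}. The factor $\sqrt m$ arises there from bounding the errors of the $m$ Arnoldi steps separately, whereas all of them come from the single matrix $T^{-1}-\wt T^{-1}$.
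\end{rem}

\subsection{A computable stopping criterion}

An iterative solver does not report $\eps$, but it does give the residuals $\res_x=\e_1-T\wt\x$ and $\res_y=\e_n-T\wt\y$. The matrices $P_{ab}$ also lead to a bound in these terms. Its proof does not use the identity (\ref{gsf}), so the case $\res_x=\res_y={\bf 0}$ supplies a proof of the GSF itself.

\begin{theorem}\label{post}
Let $T$ be a Toeplitz matrix and let $\wt\xi_0\neq0$. Then, for $1\le p\le\infty$,
\[
\big\|I-T\wt T^{-1}\big\|_p\le\rho,\qquad\mbox{where}\quad
\rho=\frac{\|\wt\x\|_1\|\res_y\|_1+\|\wt\y\|_1\|\res_x\|_1}{|\wt\xi_0|}.
\]
\end{theorem}

\begin{proof}
Number rows, columns and vector components from $0$, and let $[\,\cdot\,]$ be $1$ for a true statement and $0$ for a false one. Write $T=(\tau_{i-j})$, with $\tau_k=0$ for $|k|\ge n$. Fix $j$ and put $c=n-1-j$.

The $(i,j)$ entry of $Z^k\ZT^l$ is $[i-j=k-l]\,[j\ge l]$. Hence column $j$ of $P_{ab}$ is zero except for the entry
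\[
\omega_{ab}=[a\le c]-[b<c]=[b\ge c]-[a>c]
\]
in row $a+b-c$. If $\omega_{ab}\neq0$, then $c$ lies between $a$ and $b$, so this row exists. Thus
$\wt\xi_0(T\wt T^{-1})_{ij}=\sum_{a,b}\omega_{ab}\,\tau_{i+c-a-b}\,\wt\xi_a\wt\eta_b$.
Using the first form of $\omega_{ab}$ for $i\le j$ and the second for $i>j$, we obtain
\[
\wt\xi_0(T\wt T^{-1})_{ij}=
\begin{cases}
\sum_{a\le c}\wt\xi_a(T\wt\y)_{i+c-a}-\sum_{b<c}\wt\eta_b(T\wt\x)_{i+c-b}, & i\le j,\\[1mm]
\sum_{b\ge c}\wt\eta_b(T\wt\x)_{i+c-b}-\sum_{a>c}\wt\xi_a(T\wt\y)_{i+c-a}, & i>j.
\end{cases}
\]
All subscripts here lie in $\{0,\ldots,n-1\}$. Component $0$ of $T\wt\x$ never occurs, and component $n-1$ of $T\wt\y$ occurs only for $i=j$, $a=0$. So when we substitute $T\wt\x=\e_1-\res_x$ and $T\wt\y=\e_n-\res_y$, the unit vectors contribute exactly $\wt\xi_0[i=j]$. It follows that
\[
\big|(I-T\wt T^{-1})_{ij}\big|\le g_{i-j},\qquad
g_d=\frac1{|\wt\xi_0|}\sum_{a+b=n-1+d}\big(|\wt\xi_a|\,|(\res_y)_b|+|\wt\eta_b|\,|(\res_x)_a|\big).
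\]
Splitting $I-T\wt T^{-1}$ into its diagonals bounds its $p$-norm by $\sum_dg_d=\rho$.
\end{proof}

\begin{rem}
In the setting of Section 2, Theorem \ref{post} and {\rm(\ref{identity})} give
\[
\|\res^{real}\|_2\le\|\res^{comp}\|_2+\rho\,\|\w\|_2/|\gamma| .
\]
Every quantity on the right is known after $m$ Arnoldi steps. Stopping when this sum is at most $tol_{\bf exp}$ therefore guarantees $\|\res^{real}\|_2\le tol_{\bf exp}$ at the given $t$.
\end{rem}

\section{Examples}

The following examples are worked out exactly. They show how little Theorem \ref{main} can be improved.

\medskip
{\bf Example 1.} This example concerns the constant in (\ref{abs}). Let $n\ge2$ and $T=I$, so that $\x=\e_1$ and $\y=\e_n$. Take $\wt\x=\e_1+\eps\e_2$ and $\wt\y=(1+\eps)\e_n$. Then $\wt\eps=0$, $\delta=2\eps+\eps^2$ and
\[
\wt T^{-1}-T^{-1}=\eps I+\eps(1+\eps)Z .
\]
The 1-norm of this matrix is $\delta$, so (\ref{abs}) and (\ref{rel}) are equalities for $p=1$. Applying the matrix to $[1,\ldots,1]^{\rm T}$ shows that its $p$-norm is at least $(1-1/n)^{1/p}\delta$. Hence for no $p$ can the right-hand side of (\ref{abs}) be multiplied by a constant smaller than one and independent of $n$.

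\medskip
{\bf Example 2.} This example concerns the factor $\sqrt n$ in (\ref{rel}) for $p=2$. Let $n=2^k$. The Rudin-Shapiro polynomial $q$ of degree $n-1$ has coefficients $\pm1$, and satisfies $q(0)=1$ and $|q(z)|\le\sqrt{2n}$ for $|z|=1$ \cite{Rudin}. The matrix $T=q(Z^{\rm T})^{-1}$ is upper triangular Toeplitz, with $\x=\e_1$ and $\|\y\|_1=n$. The 2-norm of a Toeplitz matrix is at most the maximum modulus of its symbol, so $\|T^{-1}\|_2\le\sqrt{2n}$.

Take $\wt\x=\x$ and $\wt\y=\y+\eps n\,\e_n$. Then $\wt T^{-1}-T^{-1}=\eps nP_{0,n-1}=\eps nI$. The relative error in the 2-norm is thus at least $\eps\sqrt{n/2}$, while (\ref{rel}) bounds it by $(2\eps+\eps^2)\sqrt n$. So the order $\sqrt n$ cannot be lowered.

\section{Conclusion}

Expanding the GSF in the one-diagonal matrices $P_{ab}$ reduces its stability analysis to the error of a product of three scalars. For a nonsingular Toeplitz matrix with $\xi_0\wt\xi_0\neq0$, this proves the stability bounds of \cite{WFW} in every $p$-norm, with the best constant in the absolute bound. The residual theorem of \cite{WFW} then follows from the identity (\ref{identity}), and the same expansion provides a computable stopping criterion.

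\end{document}
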